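# A Short Proof of the Posted-Price Guarantee against a Monopolist Intermediary

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who reaches her bidders only through a revenue-maximizing intermediary may lose much of the optimal auction revenue. Liu, Rubinstein, Tas, Weinberg and Zhang bounded this loss for a single item when the seller moves first and values are independent and $\alpha$-strongly regular, $0<\alpha\le1$. They showed that a posted price keeps a $(1-1/e)\,c(\alpha)$ fraction of the optimum for identical distributions and a $c(\alpha)/2.62$ fraction in general, where $c(\alpha)=\alpha^{1/(1-\alpha)}$ and $c(1)=1/e$. Their proof rests on the tight approximation ratio of anonymous pricing, which is a difficult theorem. We give a one-page proof whose only outside ingredient is Myerson's theorem. It treats both cases at once and gives the fraction $(1-1/e)\,c(\alpha)$ for non-identical distributions as well.

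## 1 Introduction

Myerson's optimal auction [Mye81] is designed for a seller who hears every bid. On many platforms, however, another party decides which bids are delivered and can charge for delivery. Liu et al. [LRT+26] model this party as a monopolist intermediary that auctions off control of the bids seen by the seller. The intermediary adds its own markup to whatever the seller charges, so the item sells less often.

In this work, we revisit their main guarantee [LRT+26, Theorem 3.7]. Suppose that values are independent and $\alpha$-strongly regular with $0<\alpha\le1$, that the seller commits first, and that the intermediary best responds. Let $\mathsf{OptRev}$ be the optimal revenue without an intermediary. Their theorem states that some anonymous posted price earns the seller at least

- $(1-\frac1e)\,c(\alpha)\cdot\mathsf{OptRev}$ if the distributions are identical, and
- $\frac1{2.62}\,c(\alpha)\cdot\mathsf{OptRev}$ in general.

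### 1.1 Contributions

Under the same assumptions, we prove the first bound without requiring identical distributions (Theorem 3.4). This implies both parts of their theorem.

Let $W$ be the largest virtual value, or zero if all virtual values are negative. Then $\mathsf{OptRev}=\mathbf E[W]$, and a price $p$ earns the seller at least $p\Pr[W>p]$. Let $R$ be the supremum of this quantity, and cut $W$ at $T=R/c(\alpha)^2$.

- Below $T$, we integrate the bound $\Pr[W>p]\le\min\{1,R/p\}$.
- Above $T$, each bidder contributes at most her probability of exceeding $T$ in virtual value, times the intermediary's markup for her. One integration of the hazard rate shows that this markup is at most $T/\alpha$ (Lemma 3.5).

Adding the two parts proves the theorem.

We also verify that, with a single bidder, no deterministic seller mechanism can guarantee more than $c(\alpha)\cdot\mathsf{OptRev}$ (Theorem 3.2). This statement is from [LRT+26], but the example used there needs to be replaced (Remark 3.3).

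### 1.2 Related Work

The closest work is [LRT+26], and Appendix A covers the rest. Liu et al. first show that the seller can keep a $c(\alpha)$ fraction of the best anonymous-price revenue in the market without an intermediary. They then quote two comparisons of anonymous pricing with the optimal auction.

For identical bidders this route is short. For non-identical bidders it uses the main theorem of Jin, Lu, Qi, Tang and Xiao [JLQ+19], which gives the tight ratio of about $2.62$. That theorem is proved by solving an optimization problem over all regular instances, through a series of reductions and a potential-guided transformation to a continuum of bidders. The earlier ratio $e$ of [AHN+19] is too weak to replace it.

We keep the model of Liu et al. and their best-response argument, which we reprove. The view of the seller as facing one buyer of value $W$ is also theirs: they use it to analyze randomized mechanisms [LRT+26, Lemma 3.10]. Lemma 3.5 is a variant of hazard-rate estimates of Bhattacharya et al. [BGGM10] and Cole and Rao [CR15]. Our contribution is to combine these into a direct comparison of the seller's revenue with $\mathbf E[W]$, which needs neither anonymous-pricing theorem.

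### 1.3 Discussion

The ratio $2.62$ is a worst case over all regular distributions, so the step that invokes it discards strong regularity. Our argument keeps that assumption, which is why it can be both shorter and stronger. It does not reprove the theorem of [JLQ+19], and we do not claim that our constant is optimal. We do not treat the intermediary-first or simultaneous models of [LRT+26].

### 1.4 Outline

Section 2 recalls the game, and Section 3 states the results. Appendix B collects standard facts about virtual values, and Appendix C contains all proofs.

## 2 Model

A seller has one item for $n$ bidders, whose values $v_i\sim F_i$ are nonnegative, private and independent. The distributions are public. Throughout, each $F_i$ is $\alpha$-strongly regular for some fixed $0<\alpha\le1$, with virtual value function $\phi_i$ (see Appendix B). We write $z^+=\max\{z,0\}$ and
$$W=\max_{i\in[n]}\phi_i(v_i)^+ .$$

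### 2.1 The Seller-Intermediary Game

We use the seller-first game of [LRT+26].

1. The seller commits to a deterministic mechanism $\Pi_S$. It sells the item on some bid vector, and it neither sells nor charges on the all-zero vector. Let $\omega(\Pi_S)$ be the least total payment on a bid vector that obtains the item. As in [LRT+26], this minimum is taken to be attained. An anonymous posted price $p$ has $\omega=p$.
2. Having seen $\Pi_S$, the intermediary chooses an auction $\Pi_I$. Its winner pays the intermediary and chooses the entire bid vector sent to the seller. If there is no winner, the zero vector is sent.
3. The bidders know both mechanisms and play an individually rational Bayes–Nash equilibrium. A winner who buys the item does so at the least cost, $\omega(\Pi_S)$. Otherwise the seller is paid nothing.

The seller's expected revenue is therefore $R_S=\omega(\Pi_S)\cdot\Pr[\text{sale}]$, and the intermediary keeps the rest of the bidders' payments. A *best response* is an auction, with its equilibrium, that maximizes the intermediary's expected revenue.

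## 3 Seller-First Model

We express the seller's revenue in terms of $W$ in Section 3.1 and compare it with $\mathsf{OptRev}$ in Section 3.2. The proofs are in Appendix C.

### 3.1 Best Response for the Intermediary

The intermediary is an auctioneer with production cost $\omega(\Pi_S)$, so it sells when the largest virtual value covers that cost. The following form of [LRT+26, Theorem 3.1] does not depend on how ties are broken.

**Theorem 3.1.** *If $\omega(\Pi_S)=p$, then under every best response of the intermediary,*
$$p\Pr[W>p]\;\le\;R_S\;\le\;p\Pr[W\ge p].$$

### 3.2 Revenue Guarantees

#### 3.2.1 Regular Distributions

We begin with the limit on what the seller can obtain. Let $F_\alpha$ be the generalized Pareto distribution on $[0,\infty)$ given by
$$1-F_\alpha(v)=\begin{cases}\bigl(1+(1-\alpha)v\bigr)^{-1/(1-\alpha)} & 0<\alpha<1,\\ e^{-v} & \alpha=1.\end{cases}$$
Up to scaling, this is the extremal distribution of Cole and Roughgarden [CR14].

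**Theorem 3.2.** *For $0<\alpha\le1$, the distribution $F_\alpha$ is $\alpha$-strongly regular. With one bidder drawn from $F_\alpha$ and a best-responding intermediary, every deterministic seller mechanism has $R_S\le c(\alpha)\cdot\mathsf{OptRev}$.*

Every $F_\alpha$ is regular, and $c(\alpha)\le\alpha$. Hence regularity alone gives the seller no constant fraction of $\mathsf{OptRev}$.

**Remark 3.3.** For $\alpha<1$, this bound is asserted in [LRT+26, Theorem 3.4 and the proof of Corollary 3.6] for a different distribution, with $\Pr[v\ge x]=x^{-1/(1-\alpha)}$ on $[1,H]$. There $\mathsf{OptRev}=1$ and $\phi(v)\ge\alpha v$, so $W>\alpha$ almost surely. By Theorem 3.1, the price $\alpha$ earns $\alpha>c(\alpha)$. That example therefore does not give the stated bound. Theorem 3.2 shows that the statement of their Corollary 3.6 is nevertheless correct.

#### 3.2.2 $\alpha$-Strongly Regular Distributions

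Our main theorem matches Theorem 3.2 up to a universal constant.

**Theorem 3.4.** *Let $0<\alpha\le1$, and let the values be independent with $\alpha$-strongly regular distributions, identical or not. Then the seller has an anonymous posted price for which, under every best response of the intermediary,*
$$R_S\;\ge\;\frac{c(\alpha)}{1.58}\cdot\mathsf{OptRev}\;\ge\;\Bigl(1-\frac1e\Bigr)c(\alpha)\cdot\mathsf{OptRev}.$$

The proof uses one fact about a single bidder: if her virtual value rarely exceeds $T$, then on average it does not exceed $T$ by much.

**Lemma 3.5.** *Let $v$ have an $\alpha$-strongly regular distribution, $0<\alpha\le1$, with virtual value function $\phi$. Let $T>0$ and $q=\Pr[\phi(v)>T]$. If $q\le c(\alpha)^2$, then*
$$\mathbf E\bigl[(\phi(v)-T)^+\bigr]\le\frac T\alpha\,q .$$

## A Extended Related Work

### A.1 Auctions with Intermediaries

Aggarwal et al. [ABGP22] give posted-price guarantees for i.i.d. strongly regular buyers who may be split among several intermediaries. Bai et al. [BFL+25] reduce a three-party contracting problem to what they call virtual value pricing, which is the seller's problem in Theorem 3.1 for i.i.d. bidders. For i.i.d. bidders with monotone hazard rate (MHR), they bound the loss factor by $3.033$. In that special case their constant is better than the $1.58e$ of Theorem 3.4.

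### A.2 Tail Bounds

Strong regularity, and the lower bound $c(\alpha)$ on the probability of sale at the monopoly price, come from [CR14]. Bhattacharya et al. [BGGM10] show that an MHR bidder's virtual value is at least half her value with probability at least $e^{-2}$. Cole and Rao [CR15, Lemma 12] extend this to strongly regular distributions, with threshold $\alpha v/2$. The proof of Lemma 3.5 is the same kind of calculation, with threshold $\alpha v/(1+\alpha)$.

Cutting an expectation into a core and a tail is a standard device in pricing [CD11, LY13]. Bounding the excess of a maximum by the sum of the individual excesses is familiar from prophet inequalities [SC84].

## B Preliminaries for Revenue Maximization

**Virtual Values.** We follow the conventions of [LRT+26]. A value distribution $F$ is supported on an interval with endpoints $0\le a\le b\le\infty$. It has a density $f$, apart from a possible atom at a finite $b$. Its virtual value is
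$$\phi(v)=v-\frac{1-F(v)}{f(v)}\quad\text{for }v<b,$$
and $\phi(b)=b$ when $b$ is finite.

**$\alpha$-Strongly Regular Distributions.** The distribution $F$ is *$\alpha$-strongly regular* if $\phi(x)-\phi(y)\ge\alpha(x-y)$ for all $y\le x$ in its support. The case $\alpha=0$ is regularity, and $\alpha=1$ is MHR.

For $\alpha>0$ the mean is finite. Indeed, if $b=\infty$, then $\phi(y)\ge\alpha y/2$ for large $y$, and integrating the hazard rate gives $1-F(y)=O(y^{-1/(1-\alpha/2)})$. So $\mathsf{OptRev}$ is finite, and Myerson's formula has no boundary term at infinity.

**Revenue Maximization.** Let $x_i$ be the indicator that bidder $i$ receives the item.

**Theorem B.1** ([Mye81]). *In any individually rational Bayes–Nash equilibrium, the bidders' expected total payment is at most $\mathbf E[\sum_i\phi_i(v_i)x_i]$. If a deterministic allocation rule is nondecreasing in each bidder's own value, then charging the winner her threshold is truthful, is ex-post individually rational, and attains equality. Here the threshold is the infimum of the values in her support at which she wins.*

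Apply this to the rule that serves the highest nonnegative virtual value, and then to a single bidder offered a price $t$ in her support. We obtain
$$\mathsf{OptRev}=\mathbf E[W]\qquad\text{and}\qquad\mathbf E\bigl[\phi(v)\mathbf 1[v\ge t]\bigr]=t\Pr[v\ge t].\tag{1}$$

## C Missing Proofs in Section 3

Write $c=c(\alpha)$ and $L=\ln(1/c)$. Thus $L=\frac{\ln(1/\alpha)}{1-\alpha}$ for $\alpha<1$, and $L=1$ for $\alpha=1$. Since $\ln(1/\alpha)\ge1-\alpha$ and $\alpha=c^{1-\alpha}$, we have
$$L\ge1\qquad\text{and}\qquad\frac{e^{\alpha L}}{\alpha}=\frac1c.\tag{2}$$

**Proof of Theorem 3.1.** The case $p=0$ is trivial, so let $p>0$. The seller receives $p$ from each sale. By Theorem B.1, the intermediary therefore earns at most
$$\mathbf E\Bigl[\sum_i(\phi_i(v_i)-p)\,x_i\Bigr]\le\mathbf E[(W-p)^+].$$
It attains the right side by selecting the bidder of highest virtual value whenever $W\ge p$, with ties broken by index, and charging her threshold minus $p$. This charge is nonnegative because $v_i\ge\phi_i(v_i)$. In particular, no bidder gains by winning and then declining to buy.

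Every best response must therefore make the displayed inequality an equality. So, almost surely, the item is sold if $W>p$ and unsold if $W<p$. ∎

**Proof of Theorem 3.2.** The virtual value of $F_\alpha$ is $\phi(v)=\alpha v-1$, so $F_\alpha$ is $\alpha$-strongly regular. For $p>0$, substitution gives
$$\Pr[W\ge p]=1-F_\alpha\Bigl(\frac{1+p}{\alpha}\Bigr)=c\,\bigl(1-F_\alpha(p)\bigr).$$
By Theorem 3.1, a mechanism with $\omega(\Pi_S)=p$ earns at most $c\cdot p(1-F_\alpha(p))\le c\cdot\mathsf{OptRev}$. ∎

**Proof of Lemma 3.5.** We may assume $q>0$. Let $t$ be the infimum of the values with $\phi>T$. Since $\phi$ is increasing and only $b$ can be an atom, the events $\phi(v)>T$ and $v\ge t$ agree almost surely. By (1),
$$\mathbf E[(\phi(v)-T)^+]=(t-T)\,q .$$
It remains to show that the markup $t-T$ is at most $T/\alpha$.

Suppose not, so that $T<\frac{\alpha t}{1+\alpha}$. For $a<y<x<t$, strong regularity gives $\phi(y)\le T-\alpha(x-y)$. Letting $x\uparrow t$, we get
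$$\frac{1-F(y)}{f(y)}=y-\phi(y)\;\ge\;(1-\alpha)y+\alpha t-T\;>\;\frac{(1-\alpha^2)y+\alpha^2t}{1+\alpha}.$$
Hence
$$\ln\frac1q=\int_a^t\frac{f(y)}{1-F(y)}\,dy\;<\;\int_0^t\frac{(1+\alpha)\,dy}{(1-\alpha^2)y+\alpha^2t}=2L .$$
This says that $q>c^2$, a contradiction. ∎

**Proof of Theorem 3.4.** We may assume $\mathsf{OptRev}>0$. Let
$$R=\sup_{p>0}\;p\Pr[W>p],$$
so that $0<R\le\mathbf E[W]<\infty$. By Theorem 3.1, it suffices to prove the strict inequality $\mathsf{OptRev}<1.58\,R/c$.

Put $T=R/c^2$ and $q_i=\Pr[\phi_i(v_i)>T]$. Then $q_i\le\Pr[W>T]\le c^2$, so Lemma 3.5 applies to every bidder. By independence,
$$\sum_iq_i\le-\ln\prod_i(1-q_i)=-\ln\Pr[W\le T]\le\kappa c^2,\qquad\text{where }\kappa=\frac{-\ln(1-c^2)}{c^2}.$$
Cutting $\mathbf E[W]$ at $T$ now gives
$$\begin{aligned}
\mathsf{OptRev}&=\int_0^T\Pr[W>p]\,dp+\mathbf E[(W-T)^+]\\
&\le\int_0^T\min\Bigl\{1,\frac Rp\Bigr\}\,dp+\sum_i\mathbf E\bigl[(\phi_i(v_i)-T)^+\bigr]\\
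&\le R\,(1+2L)+\frac T\alpha\sum_iq_i\\
&\le R\Bigl(1+2L+\frac\kappa\alpha\Bigr).
\end{aligned}$$
By (2) and the inequality $z\le e^{z-1}$,
$$1+2L+\frac\kappa\alpha\;\le\;\frac3\alpha\Bigl(\alpha L+\frac\kappa3\Bigr)\;\le\;\frac3\alpha\,e^{\alpha L+\kappa/3-1}\;=\;\frac{3e^{\kappa/3-1}}{c}.$$
Finally, $\kappa=1+c^2/2+c^4/3+\cdots$ increases with $c$, and $c\le1/e$. So $\kappa\le-e^2\ln(1-e^{-2})<1.075$, and
$$3e^{\kappa/3-1}<1.5793<1.58<\frac e{e-1}.$$
This proves both inequalities of the theorem. ∎
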